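# A GEOMETRICALLY CONVERGENT SCALAR LABELLING METHOD FOR SOLVING ANALYTIC SYSTEMS $f(x)=0$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A method is presented for solving $n$ equations in $n$ unknowns which, after evaluating $f$ and its Jacobian at the starting point, reads only scalar labels. Under the hypotheses of the convergence theorem of Garcia and Gould, its cluster points are zeros of $f$. If $f$ is also real analytic, the whole sequence converges to one zero, and the error decreases geometrically in the number of labels read. The homotopy path may be singular, and the zero may be singular and non-isolated. For analytic $f$ the hypotheses can be replaced by nonzero degree, at the price of an exhaustive start. An explicit bound is given for polynomial systems. Examples show that no faster order of convergence is possible in general, and that for $n\ge2$ no rate holds for all infinitely differentiable maps. Only labels are counted, not arithmetic.

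## 1. INTRODUCTION

We are concerned with the problem

$$\text{find } x\in R^n \text{ such that } f(x)=0,$$

where $f:R^n\to R^n$ is continuously differentiable. A scalar labelling method attaches one of $n+1$ labels to each point and looks for a small simplex carrying all of them. We measure its cost by the number of labels it reads.

Garcia and Gould [4] gave such a method under the following conditions:

1) $f(0)\ne0$ and the Jacobian $J_f(0)$ is nonsingular.

2) $f(x)=f(0)$ only for $x=0$.

3) $H=\{x\mid f(x)=\lambda f(0),\ 0\le\lambda\le1\}$ is compact.

They also require that no component of $J_f(0)^{-1}f(0)$ vanish. Their Theorem 2 shows that the terminal simplices cluster at zeros of $f$ as the mesh $\varepsilon$ goes to zero. It gives no rate, and its proof does not single out one limit. A run with mesh $\varepsilon$ reads at least a constant times $1/\varepsilon$ labels, even for linear $f$. In [5] the efficiency of scalar labels is left unresolved.

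A number of results on rates have appeared since. For arbitrary labellings or Lipschitz maps the worst case is of order $\varepsilon^{-(n-1)}$; see [2], [3], [11]. Saigal [17] and Saigal and Todd [18] obtain superlinear convergence, using function values and a nonsingular zero. Bounds polynomial in $\log(1/\varepsilon)$ are known for linear labellings [20], under convexity or similar conditions on the label regions [6], [7], and, with function values, under monotonicity [12]. Near a singular zero of an analytic map none of these conditions need hold. The label regions may be thin cusps, and the zeros may form a continuum.

In this paper we show that analyticity is enough. Under 1)–3) our method keeps the conclusion of [4], and if $f$ is real analytic its estimate $x^N$ after $N$ labels satisfies

$$\|x^N-z\|\le C\theta^N,\qquad \theta<1,$$

for a single zero $z$ (Theorem 2). Thus $O(\log(1/\varepsilon))$ labels give accuracy $\varepsilon$. The constants depend on $f$, but the method needs no knowledge of them. We know of no earlier result of this kind that allows arbitrary singularities. For polynomial systems satisfying 1)–3), and given suitable bounds on $f$, Theorem 3 reaches a small residual with a number of labels equal to the number of coefficients times a logarithm, up to a constant.

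The start and the pivoting argument in Section 2 are adapted from [4]. The refinement in Section 3 uses the centre of gravity method of Levin [13] and Newman [15], with shallow cuts as in contextual search [14]. Reading a label where the current model is undecided is an idea from generalized binary search [16]. The new step combines these with the geometry of analytic label regions, so that each region can be followed into its cusp without any further global search.

## 2. THE LABELLING AND THE INITIAL SIMPLEX

We write $\|x\|=\max_i|x_i|$, $\mathbf 1=(1,\dots,1)$, $D(p,r)=\{x\mid\|x-p\|\le r\}$ and $D(r)=D(0,r)$. The $i$th unit vector is $e^i$.

Assume 1)–3). Choose a nonsingular matrix $B$ with $B\mathbf 1=-J_f(0)^{-1}f(0)$ and put

$$y(x)=-B^{-1}J_f(0)^{-1}f(Bx).$$

Then $y(0)=\mathbf 1$, $J_y(0)=-I$, and $y$ satisfies 1)–3). We work with $y$ and $H$ in these coordinates; multiplication by $B$ returns to the original ones. Set $y_{n+1}=0$ and define the label of $x$ by

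$$L(x)=\min\{i\mid y_i(x)\ge y_l(x),\ l=1,\dots,n+1\}.$$

When $B$ is diagonal the $y_i$ are the ratios used in [4], where the smallest rather than the largest gives the label. The same formula defines the labels of any other map $g$, with $g_{n+1}=0$.

A simplex is *$n$-complete* if its labels are $1,\dots,n$, and *complete* if they are $1,\dots,n+1$. A cube is *complete* if it contains points with all $n+1$ labels. On a complete cube each $y_i$ takes a value $\ge0$ and a value $\le0$. Hence complete cubes with radii tending to zero can cluster only at zeros of $y$.

We use the standard triangulation [19] of mesh $\varepsilon$, translated so that its vertices are

$$\varepsilon\,(k_1+1/n,\ k_2+2/n,\ \dots,\ k_n+n/n),\qquad k\in Z^n .$$

A simplex is obtained from a vertex by adding the vectors $\varepsilon e^i$ one at a time, in some order. The hyperplane $x_n=0$ is a union of faces, and two coordinates of a vertex differ by at least $\varepsilon/n$. Let $\tau_0$ be the face with vertices

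$$v^0=\varepsilon\,(1/n-1,\ 2/n-1,\ \dots,\ 0),\qquad v^i=v^{i-1}+\varepsilon e^i\quad(1\le i\le n-1).$$

**Lemma 1.** Let $0<\varepsilon<b\le1/4$, and let $g$ satisfy

$$\|g(x)-\mathbf 1+x\|\le\frac{\|x\|}{16n}\qquad\text{on } D(2b).\tag{2.1}$$

For the labels of $g$, $\tau_0$ is the unique $n$-complete $(n-1)$-simplex in $x_n=0$ that meets $D(b)$.

**Proof:** Label $n+1$ does not occur in $D(2b)$. At a vertex of $D(2b)$ with norm at most $3\varepsilon$, the error in $g_i-g_l$ allowed by (2.1) is less than $\varepsilon/n$. The label there is therefore the index of the least coordinate. In particular $v^{i-1}$ has label $i$, so $\tau_0$ is $n$-complete.

Let $\tau$ be any simplex of the stated kind, and let $r$ be the largest norm of its vertices. Its vertex $u$ with label $i$ has $u_i\le u_l+r/8$ for all $l$. So $|x_i-x_l|\le2\varepsilon+r/8$ on $\tau$. Since $x_n=0$, this gives $r\le3\varepsilon$.

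Write the vertices of $\tau$ as $u^0,\dots,u^{n-1}$, with $u^s=u^{s-1}+\varepsilon e^{\pi(s)}$. Raising a coordinate other than the least leaves the label unchanged. Hence $u^{s-1}$ has label $\pi(s)$, and $u^{n-1}$ has label $n$. It follows that $u^0_i<0<u^0_i+\varepsilon$ for $i<n$. Thus $u^0=v^0$, and then $\pi$ is the identity. ■

The *pivot path* starts at $\tau_0$ and enters the simplex on the side $x_n>0$. It stops in a complete simplex, and leaves any other simplex by its second $n$-complete facet. By the usual complementary pivoting argument, no simplex is repeated unless the path first returns to $\tau_0$ from the side $x_n<0$. We identify the path with the polygon joining the barycentres of its successive facets.

Fix $b\le1/4$ so that $y$ satisfies (2.1), and $R\ge1$ so that $H$ lies in the interior of $D(R)$. By 2) and 3) there is $\gamma\in(0,b]$ such that

$$\|y(x)-\mathbf 1\|\ge\gamma\ \ (b\le\|x\|\le R),\qquad \|y(x)-\lambda\mathbf 1\|\ge\gamma\ \ (\|x\|=R,\ 0\le\lambda\le1).\tag{2.2}$$

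**Lemma 2.** Let $\varepsilon<b$ and $0<\eta\le\gamma/4$, and use the labels of a map $g$ satisfying (2.1). Suppose that $|y_i-y_l|\le\eta$ for $i,l\le n$ at every point of $D(R)$ that lies in a simplex carrying the labels $1,\dots,n$. Then either the path stops in a complete simplex before reaching $\partial D(R)$, or it first reaches $\partial D(R)$ at a point where $y_i<-\eta$ for all $i\le n$.

**Proof:** Follow the path until it reaches $\partial D(R)$, and put $\lambda=y_n(x)$. Then $\|y-\lambda\mathbf 1\|\le\eta$, so $\lambda\ne1$ whenever $\|x\|\ge b$. Where $\|x\|=b$, (2.1) gives $|x_i-x_n|\le\eta+b/8\le3b/8$. There $|x_n|\ge5b/8$, and $1-\lambda$ has the sign of $x_n$.

By Lemma 1 the path cannot pass from $x_n>0$ to $x_n<0$ inside $D(b)$. It therefore leaves $D(b)$ with $\lambda<1$, keeps $\lambda<1$ outside, and can re-enter only with $x_n>0$. In particular it never returns to $\tau_0$. Its simplices are distinct, so it stops or reaches $\partial D(R)$.

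In the latter case (2.2) excludes $0\le\lambda\le1$, and $\|y\|\ge\gamma$. Hence $\lambda\le-3\gamma/4$ and $y_i\le-\gamma/2<-\eta$ for $i\le n$. ■

**Theorem 1.** Under 1)–3) there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the pivot path for the labels of $y$ stays in $D(R)$ and stops in a complete simplex contained in $D(R+1)$.

**Proof:** Put $\eta=\gamma/4$. Take $\varepsilon_0<b$ so small that each $y_i$ varies by at most $\eta/2$ on every simplex meeting $D(R)$. Then Lemma 2 applies with $g=y$. Its second alternative is impossible, because $y_1\ge-\eta$ on such a simplex if it carries label 1. ■

## 3. DESCRIPTION OF THE REFINEMENT

We now describe a procedure that replaces a complete cube of radius $r$ by one of radius $r^2$. The results (A)–(D) used below are stated in the Appendix. Define the *lead* of label $i$ by

$$m_i(x)=y_i(x)-\max_{l\ne i}y_l(x),$$

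and put $U_i=\{x\mid m_i(x)>0\}$.

Let $X$ be a cube and let $\delta>0$. Let $\mathcal F$ be an affine space of polynomial maps, of dimension at most $\nu$, and write $\|g\|_X=\max_{x\in X}\|g(x)\|$. We keep a convex body $\mathcal K\subset\mathcal F$ of *models*, with centroid $\hat g$. To *record* the label $k$ of a point $x\in X$ is to discard every model that violates

$$g_k(x)\ge g_l(x)-2\delta,\qquad l=1,\dots,n+1.$$

A model with $\|g-y\|_X\le\delta$ is never discarded.

Call $i$ *near the top* at $x$ if $\hat g_i(x)\ge\max_l\hat g_l(x)-2\delta$. Call $x\in X$ *doubtful* if there are indices $i,l$ near the top at $x$ for which the values $g_i(x)-g_l(x)$, $g\in\mathcal K$, fill an interval of length greater than $80\nu\delta$. Put

$$\eta=84\nu\delta .$$

**Lemma 3.** Recording the label $k$ of $x$ multiplies the volume of $\mathcal K$ by at most $3/4$ if $k$ is not near the top at $x$, or if $x$ is doubtful.

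**Proof:** In the first case the remaining models lie in a half-space that excludes the centroid, and (A) applies.

In the second case let $i,l$ be as in the definition. One of $g_k(x)-g_i(x)$ and $g_k(x)-g_l(x)$ ranges over an interval of length greater than $40\nu\delta$. Call it $\ell(g)$. Then $\ell(\hat g)\le2\delta$, so every remaining model satisfies

$$\ell(g)\ge-2\delta\ge\ell(\hat g)-4\delta .$$

By (A) these models make up at most $0.64+0.1<3/4$ of the volume. ■

**Lemma 4.** Suppose that no point is doubtful and that $\mathcal K$ contains a model $g^*$ with $\|g^*-y\|_X\le\delta$.

(a) If $i$ and $l$ are near the top at $x\in X$, then $|y_i(x)-y_l(x)|\le\eta$.

(b) Let $\Gamma\subset X$ be a connected set on which $m_i>\eta$, and suppose that the label of some point of $\Gamma$ has been recorded. Then $i$ is the only index near the top at each point of $\Gamma$.

**Proof:** (a) We have $|\hat g_i(x)-\hat g_l(x)|\le2\delta$. Passing from $\hat g$ to $g^*$ changes this difference by at most $80\nu\delta$. Passing from $g^*$ to $y$ changes it by at most $2\delta$.

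(b) Consider the points of $\Gamma$ where $i$ is near the top, and those where some other index is. These two sets are closed in $\Gamma$ and cover it. By (a) they are disjoint. The first contains the recorded point, since its label is $i$ and $\hat g\in\mathcal K$. So the second is empty. ■

Part (b) shows that one known point of a label region determines the model's prediction along any path on which the lead exceeds $\eta$. The next lemma supplies such paths, with exponents that are uniform over a cube.

**Lemma 5.** Let $y$ be real analytic and let $\mathcal B$ be a cube. For every sufficiently large integer $a$, the following holds for all $r$ below a threshold depending only on $y$, $\mathcal B$ and $a$. Suppose that

$$v^i\in\mathcal B\cap D(p,r),\qquad m_i(v^i)\ge\mu\qquad(i=1,\dots,n+1),$$

where $0<\mu\le r$. Then there are a point $z$ and paths $\Gamma_i$ from $v^i$ to points $w^i$ such that

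i) $z$ and the paths lie in $D(p,r^{1/a}/2)$, and $\|w^i-z\|\le r^2/2$;

ii) $m_i\ge\mu^a$ on $\Gamma_i$, and $m_i(w^i)\ge r^a$.

**Proof:** Constants in this proof depend only on $y$ and $\mathcal B$. By (B) there is a subanalytic homeomorphism $\Phi$ from a finite complex onto $\mathcal B$ under which each $\mathcal B\setminus U_i$ corresponds to a subcomplex. After a barycentric subdivision, a simplex belongs to this subcomplex whenever all its vertices do. We represent points of the complex by their barycentric coordinates.

Let $\psi_i$ be affine on each simplex, equal to 1 at the vertices in $\Phi^{-1}(U_i)$ and to 0 at the others. Then $\psi_i$ and $M_i=\max(m_i\circ\Phi,0)$ have the same zeros. By (C) there are $q\ge1$ and $c>0$ such that $\Phi$ and $\Phi^{-1}$ are Hölder continuous with exponent $1/q$, and

$$M_i\ge c\,\psi_i^{\,q},\qquad \psi_i\ge c\,M_i^{\,q}.\tag{3.1}$$

Put $u^i=\Phi^{-1}(v^i)$, and let $\sigma_i$ be a closed simplex containing $u^i$. Then $\|u^i-u^1\|=O(r^{1/q})$. A vertex missing from some $\sigma_i$ thus has weight $O(r^{1/q})$ in $u^1$. For small $r$ we may delete all such weights and renormalize. This gives a point $\zeta\in\bigcap_i\sigma_i$ with $\|\zeta-u^1\|=O(r^{1/q})$.

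Since $\psi_i(u^i)>0$, the simplex $\sigma_i$ has a vertex $b^i$ with $\psi_i(b^i)=1$. Define

$$t=r^{3q},\qquad \bar u^i=(1-t)\zeta+tb^i,\qquad z=\Phi(\zeta),\qquad w^i=\Phi(\bar u^i).$$

Let $\Gamma_i$ be the image under $\Phi$ of the segment $[u^i,\bar u^i]\subset\sigma_i$. Then $z$ and $\Gamma_i$ lie within $O(r^{1/q^2})$ of $p$, and $\|w^i-z\|=O(r^3)$.

We have $\psi_i(\bar u^i)\ge r^{3q}$ and $\psi_i(u^i)\ge c\mu^q$, and $\psi_i$ is affine on the segment. By (3.1) and $\mu\le r$, there is $c'>0$ such that

$$m_i(w^i)\ge c'r^{3q^2},\qquad m_i\ge c'\mu^{3q^2}\ \text{ on }\Gamma_i .$$

Any $a>3q^2$ now gives i) and ii) for small $r$. ■

A label does not reveal the size of the lead. The following lemma lets us infer it from finitely many labels.

**Lemma 6.** Let $y$ be real analytic, with $y_i\not\equiv y_l$ for $1\le i<l\le n+1$, and let $\mathcal B$ be a cube. There are an integer $q$ and constants $c,s_0>0$ with the following property. If $w\in\mathcal B$, $0<s\le s_0$, and all the points $w+sk$, $k\in\{0,\dots,q\}^n$, have label $i$, then $m_i\ge cs^q$ at one of them.

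**Proof:** The analytic function $P=\prod_{i<l}(y_i-y_l)$ is not identically zero, so it vanishes to finite order at each point. By compactness there is $q$ such that $\max_{|\alpha|\le q}|\partial^\alpha P|$ is bounded away from zero on $\mathcal B$.

The Taylor polynomial of degree $q$ of $k\mapsto P(w+sk)$ therefore has a coefficient of modulus at least $c_1s^q$. Such a polynomial is determined by its values on $\{0,\dots,q\}^n$, so one of those values has modulus at least $c_2s^q$. The remainder is $O(s^{q+1})$, uniformly in $w$.

Finally, at a point with label $i$, the lead $m_i$ is the modulus of one factor of $P$, and the other factors are bounded. ■

A *round* has integer parameters $a\ge2$ and $j\ge1$. It starts from a cube $D(p,r)$, $r\le1/2$, and a finite set $S\subset D(p,r)$ whose labels have been read and include all $n+1$ values. Put

$$X=D(p,r^{1/a}),\qquad \delta=r^j .$$

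Let $\mathcal F$ consist of all polynomial maps $R^n\to R^n$ of degree at most $4aj$, and let $\nu$ be its dimension. A *grid* is a set of the form $\{w+r^{2a}k\mid k\in\{0,\dots,a\}^n\}$. Begin with $\mathcal K_0=\{g\in\mathcal F\mid\|g\|_X\le1\}$, record the labels of $S$, and proceed as follows.

*Step 1.* If $\operatorname{vol}\mathcal K<(\delta/2)^\nu\operatorname{vol}\mathcal K_0$, the round fails.

*Step 2.* If some point is doubtful, read and record its label, and return to Step 1.

*Step 3.* Look for a cube $D(p',r^2)\subset X$ containing grids $G_1,\dots,G_{n+1}$ such that $i$ is the only index near the top at each point of $G_i$. If there is none, the round fails.

*Step 4.* Read the labels of these grids. If a point of some $G_i$ has a label other than $i$, record that one label and return to Step 1. Otherwise the round succeeds, with output $D(p',r^2)$ and $S'=\bigcup_iG_i$.

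Free choices are made by any fixed rule. By Lemma 3, each return to Step 1 multiplies the volume by at most $3/4$. So for every $y$ a round ends after reading at most

$$(n+1)(a+1)^n\bigl(1+4\nu\log(2/r^j)\bigr)\tag{3.2}$$

labels. The output cube of a successful round is complete.

Call the data $(p,r,S)$ *sound* if, for each $i$, some point of $S$ has $m_i\ge r^{j/(2a)}$.

**Lemma 7.** Let $y$ and $\mathcal B$ be as in Lemma 6. For every sufficiently large $a$ there are $r_a>0$ and $j_a$ such that, if $r\le r_a$ and $j\ge j_a$, a round with sound data and $X\subset\mathcal B$ succeeds, and its output is sound.

**Proof:** Take $a$ large enough for Lemma 5, and at least the $q$ of Lemma 6. Choose $j_a\ge a(2a^2+1)$ so that $84\nu<2^{j/2}$ for all $j\ge j_a$. This is possible because $\nu$ is a polynomial in $j$. Then

$$\eta<r^{j/2}\le r^a/2 .\tag{3.3}$$

Each smallness condition on $r$ below is independent of $j$.

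Since $D(p,r)$ is complete, $\|y\|_X\le1/2$ for small $r$. Let $g^*$ be the Taylor polynomial of $y$ at $p$ of degree $4aj$. With the constants of (D), for small $r$ we have $A\,r^{1/a}\le r^{1/(2a)}\le1/2$, and so

$$\|g^*-y\|_X\le A\,r^{2j}\le\delta/2 .$$

The ball of radius $\delta/2$ about $g^*$ lies in $\mathcal K_0$ and is never discarded. Hence the round does not fail at Step 1.

Suppose that Step 3 is reached. Apply Lemma 5 to the points of $S$ given by soundness, with $\mu=r^{j/(2a)}$. For small $r$,

$$D(w^i,ar^{2a})\subset D(z,r^2)\subset X,$$

and $m_i\ge r^a/2$ on $D(w^i,ar^{2a})$, because $m_i$ is Lipschitz on $\mathcal B$. The union of this small cube with $\Gamma_i$ is connected and contains a recorded point. On it $m_i\ge r^{j/2}>\eta$, by (3.3).

By Lemma 4(b), $i$ is the only index near the top on this union. Thus $D(z,r^2)$, with the grids based at the points $w^i$, meets the requirement of Step 3. The round cannot fail, so it succeeds.

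Whichever grids are returned, Lemma 6 gives a point of $G_i$ with

$$m_i\ge c\,r^{2aq}\ge r^{2a^2+1}\ge(r^2)^{j/(2a)}$$

for small $r$. So the output is sound. ■

## 4. CONVERGENCE

The method can now be stated. List in a sequence all triples $(\varepsilon,a,j)$, where $a\ge2$ and $j\ge1$ are integers and $\varepsilon\in(0,2^{-a}]$ is rational. For each triple in turn make the following *attempt*.

Follow the pivot path with mesh $\varepsilon$. End the attempt if $\tau_0$ is not $n$-complete, if the path returns to $\tau_0$, or if it leaves $D(1/\varepsilon)$. If it stops in a complete simplex, let $S$ be the set of vertices, choose $p\in S$, and put $r=\varepsilon$. Then perform rounds with parameters $a,j$, each from the output of the one before. End the attempt when a round fails.

Let $x^N$ be the centre of the smallest complete cube delivered by a pivot path or a round within the first $N$ labels. Put $x^N=0$ until there is one.

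**Theorem 2.** Let $f:R^n\to R^n$ be continuously differentiable and satisfy 1)–3).

(a) The sequence $x^N$ is bounded, and each of its cluster points is a zero.

(b) If $f$ is real analytic, there are a zero $z$ and constants $C$ and $\theta<1$ such that

$$\|x^N-z\|\le C\theta^N\qquad\text{for all } N .$$

**Proof:** Within any attempt the successive cubes are $D(p_t,r_t)$, with $r_t=\varepsilon^{2^t}$, and

$$\|p_{t+1}-p_t\|\le r_t^{1/a}\le2^{-2^t}.\tag{4.1}$$

The centre therefore moves a total distance less than 1.

Suppose first that the method enters an attempt that never ends. By (4.1) the $p_t$ converge to a point $z$, with $\|p_t-z\|\le2\cdot2^{-2^t}$. Since the cubes are complete, $z$ is a zero. The earlier attempts read finitely many labels. So by (3.2), at most $C_12^t$ labels have been read by the end of the round that starts from $p_t$, for some constant $C_1$. For large $N$ we thus have $x^N=p_t$ with $N\le C_12^t$, and

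$$\|x^N-z\|\le2\cdot2^{-N/C_1}.$$

Both conclusions hold in this case.

Suppose next that every attempt ends. Terminal simplices lie in $D(R+1)$ if $\varepsilon\le\varepsilon_0$, and in $D(1/\varepsilon_0+1)$ otherwise. By (4.1), $x^N$ is bounded. By Theorem 1, complete cubes of arbitrarily small radius are delivered. Hence every cluster point is a zero, which proves (a).

For (b) it remains to exhibit an attempt that never ends. The functions $y_1,\dots,y_{n+1}$ are distinct, as their values and gradients at 0 show. Apply Lemma 7 with $\mathcal B=D(R+3)$, and fix a suitable $a$. Put

$$\varepsilon_1=\min\{\varepsilon_0,\ r_a,\ 2^{-a},\ 1/R\}.$$

Every vertex of the triangulation has the form $\varepsilon w$, where the coordinates of $w$ are distinct. For $i\ne l$, the analytic function $t\mapsto(y_i-y_l)(tw)$ has a nonzero value or a nonzero derivative at $t=0$. Its zeros are therefore isolated. As $\varepsilon$ ranges over $[\varepsilon_1/2,\varepsilon_1]$, only finitely many $w$ give vertices in $D(R+1)$. So this interval contains a rational $\varepsilon$ for which $y_1,\dots,y_{n+1}$ take distinct values at every vertex in $D(R+1)$.

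With this mesh, Theorem 1 gives a complete simplex whose vertex with label $i$ has $m_i>0$. Choose $j\ge j_a$ so large that all these leads are at least $\varepsilon^{j/(2a)}$. The first round then has sound data. By (4.1) every cube $X$ of the attempt lies in $\mathcal B$. By Lemma 7 and induction, every round succeeds. ■

Conditions 1)–3) served only to produce the first complete simplex. For analytic maps they can be replaced by a weaker condition if an exhaustive start is accepted.

**Corollary.** Let $f:R^n\to R^n$ be real analytic. Suppose that on some bounded open set $\Omega$, not known to the method, $f$ has no boundary zero and has nonzero Brouwer degree. Take $y=f$. Index the attempts by $(S,\varepsilon,a,j)$, where $S$ is a set of $n+1$ rational points of diameter at most $\varepsilon$. In place of the pivot path, read the labels of $S$, and end the attempt unless they are all different. Then the conclusion of Theorem 2(b) holds.

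**Proof:** If $y_i\equiv y_l$ for some $i\ne l$, the range of $f$ lies in a hyperplane and the degree is zero. So the $y_i$ are distinct, the union of the $U_i$ is dense, and their closures cover $R^n$.

We claim that these closures have a common point. If not, put $\phi_i(x)=\max\{0,\,t-\operatorname{dist}(x,U_i)\}$. For small $t>0$, at each point of $\bar\Omega$ some $\phi_i$ is zero and some is positive. Let $\bar y$ and $\bar\phi$ denote the means of the $n+1$ components. For small $t$, compactness shows that on $\partial\Omega$ the inequality $\phi_i>0$ implies $y_i>\bar y$.

The maps $(\phi_i-\bar\phi)_i$ and $(y_i-\bar y)_i$ take values in the same $n$-dimensional space, and their inner product is positive on $\partial\Omega$. They therefore have the same degree. The first has no zero, while the second is $f$ followed by a linear isomorphism. This is a contradiction.

Let $z^*$ be a common point, and apply Lemma 7 with $\mathcal B=D(z^*,3)$. Fix $a$, then rational points of the sets $U_i$ sufficiently near $z^*$, and then a large $j$. As in Theorem 2, this attempt never ends, and the first attempt that never ends gives the estimate. ■

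## 5. JACOBIAN INVARIANCE AND POLYNOMIAL SYSTEMS

If $B$ is chosen as a function of $J_f(0)^{-1}f(0)$, then $y$ is unchanged when $f$ is premultiplied by a nonsingular matrix. The method of Theorem 2 thus retains the Jacobian invariance emphasized in [4].

The constants in Theorem 2 are not explicit. For polynomial systems an explicit bound on the residual is obtained by pivoting on the labels of the model $\hat g$, which cost no readings.

**Theorem 3.** Let $f$ be a polynomial map of degree at most $d$, where $d\ge2$, satisfying 1)–3). Put $\nu=n\binom{n+d}{d}$. Suppose that we are given $d$ and numbers $R\ge1$, $M\ge2R$ such that

$$\|y(x)\|\le M,\qquad \|y(x)-\mathbf 1\|\ge\|x\|/M\qquad\text{on } D(R),$$

$$\|y(x)-\lambda\mathbf 1\|\ge1/M\qquad\text{for } \|x\|=R,\ 0\le\lambda\le1 .$$

(Such numbers exist by 1)–3).) Then, for $0<\kappa\le1$, a point with $\|y(x)\|\le\kappa$ can be found by reading at most

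$$C_0\,\nu\log(\nu M/\kappa)$$

labels, where $C_0$ is an absolute constant.

**Proof:** Take $X=D(R)$. Let $\mathcal F$ consist of the maps $\mathbf 1-x+g^0(x)$, where $g^0$ has only terms of degrees $2,\dots,d$. Start with the models for which $\|g^0\|_X\le3M$. The map $y$ is among them, with $\|g^0\|_X\le2M$.

Markov's inequality bounds all second partial derivatives of a model by $3d^4M$ on $X$. So every model satisfies (2.1) with

$$b=1/(64n^3d^4M),$$

and (2.2) holds with $\gamma=b/M$. Choose $\delta$ so that $\eta=84\nu\delta=\min\{\kappa,\gamma/4\}$.

Read and record labels at doubtful points as long as there are any. Then follow the pivot path for the labels of $\hat g$. Use a mesh less than $b$, and so fine that each $\hat g_i$ varies by at most $\delta$ on every simplex meeting $X$. Each label of such a simplex is near the top at all of its points. By Lemma 4(a), Lemma 2 applies.

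If the path stops in a complete simplex, Lemma 4(a) with $l=n+1$ gives $\|y\|\le\eta\le\kappa$ at its last point. We output that point.

Otherwise the path reaches a point $x\in\partial X$ where $y_i<-\eta$ for all $i\le n$. The true label of $x$ is $n+1$. Since 1 is near the top at $x$, Lemma 4(a) shows that $n+1$ is not. We read and record this label, and repeat the procedure with the remaining models.

By Lemma 3, every label read multiplies the volume by at most $3/4$. The ball of radius $\delta$ about $y$ is never discarded. So at most $4\nu\log(3M/\delta)$ labels are read. Since $n,d\le\nu$, this has the stated order. ■

For quadratic systems the bound is $O(n^3\log(nM/\kappa))$. It does not involve the length of the path or the behaviour of the Jacobian along it.

## 6. EXAMPLES

The first two examples show that Theorem 2(b) cannot be improved in its order of convergence, or by weakening analyticity to smoothness. They apply to every deterministic method that knows $y(0)$ and $J_y(0)$ and otherwise reads only labels. The third example contains two applications.

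**Example I** (no faster order). For $z\in[3/4,1]^n$ put

$$y_i(x)=1-x_i-\frac{1-z_i}{z_i^3}\,x_i^3,\qquad 1\le i\le n .$$

These maps satisfy 1)–3), have the same value and Jacobian at the origin, and have the unique zero $z$.

After $N$ labels a method has at most $(n+1)^N$ possible outputs. The set of $z$ within $(n+1)^{-N/n}N^{-2}$ of one of them has measure at most $(2/N^2)^n$. By the Borel–Cantelli lemma, for almost every $z$,

$$\|x^N-z\|\ge(n+1)^{-N/n}N^{-2}\qquad\text{for all large } N .$$

Thus $\log(1/\varepsilon)$ is the correct order for the number of labels.

**Example II** (no rate for smooth maps). Let $n\ge2$, and fix a method and a positive sequence $\omega_N\to0$. We construct a $C^\infty$ map satisfying 1)–3), with a unique zero $z$, such that $\|x^N-z\|\ge\omega_N$ for infinitely many $N$.

Start with $y^0(x)=\mathbf 1-x$, $Q_0=D(\mathbf 1,1/4)$ and $N_0=0$. Suppose that $y^k$ is $y^0$ composed with a diffeomorphism supported in $Q_0$, and that its zero $z^k$ is the centre of a cube $Q_k\subset Q_0$. Choose $N_{k+1}>N_k$ so that $\omega_{N_{k+1}}$ is less than a quarter of the radius of $Q_k$. Run the method on $y^k$ for $N_{k+1}$ labels, and let $S$ be the set of points read.

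Choose a cube $Q_{k+1}\subset\operatorname{int}Q_k$, of at most half the radius, that misses $S$ and is at distance at least $\omega_{N_{k+1}}$ from the output. If $z^k\in S$, its label is 1. In that case first compose $y^k$ with a diffeomorphism supported very near $z^k$ that sends $z^k$ to a different point with label 1. The zero now lies in $\operatorname{int}Q_k\setminus S$, and the labels on $S$ are unchanged.

The open set $\operatorname{int}Q_k\setminus S$ is connected, since $n\ge2$. So some diffeomorphism supported in it sends the centre of $Q_{k+1}$ to the zero. Composing with it gives $y^{k+1}$.

The cubes shrink to a point $z$, and $y^{k+1}=y^k$ outside $Q_k$. The limit $F$ is therefore smooth and nonzero on $R^n\setminus\{z\}$, and $\|F\|\le1/4$ on $Q_0\setminus\{z\}$.

Take a locally finite smooth partition of unity $\chi_0,\chi_1,\dots$ on $R^n\setminus\{z\}$. Arrange that $\chi_0$ is 1 outside $Q_0$ and 0 near $z$, and that the others have compact support in $Q_0\setminus\{z\}$. Put

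$$y=\chi_0F+\sum_{l\ge1}c_l\chi_lF,$$

where $0<c_l\le1$ is so small that the $l$th term has $C^l$ norm at most $2^{-l}$.

Then $y$ is $C^\infty$ and vanishes only at $z$. It equals $y^0$ outside $Q_0$ and has norm at most $1/4$ inside, so 1)–3) hold. Multiplication by a positive function does not change labels. Hence the first $N_k$ readings on $y$ are the same as on $y^k$, and $\|x^{N_k}-z\|\ge\omega_{N_k}$ for every $k\ge1$.

**Example III** (applications). Let $|\cdot|$ be the Euclidean norm, let $n\ge2$ and $|c|=2$, and put

$$f(x)=(|x-c|^2-1)(c-x).$$

Here $J_f(0)=-3I-2cc^T$ is nonsingular. The equation $f(x)=f(0)$ reduces to $t^3-t=6$, which has one real root. Since $f$ is also proper, 1)–3) hold. The path from the origin first meets the zero set on the sphere $|x-c|=1$, where the zeros are not isolated and the Jacobian has rank one. Theorems 2 and 3 both apply.

The third test problem of [4] is

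$$f_i(x)=nx_i+\tfrac n2\sin x_i-\sum_{l\ne i}x_l-100-i .$$

Failures reported there are attributed to restart points at which 2) does not hold. This map is an analytic, bounded perturbation of a nonsingular linear map, so it has degree 1 on a large cube. The Corollary gives geometric convergence without 2).

## Conclusion

Under the hypotheses of Garcia and Gould, scalar labels locate a single zero of any real analytic system with $O(\log(1/\varepsilon))$ readings, however singular the path or the zero. The order is best possible, and for $n\ge2$ analyticity cannot be weakened to infinite differentiability. These results concern the information carried by labels. We have not bounded the arithmetic between readings or the number of pivots made on the models, and the constants in Theorem 2 may be very large.

## Appendix: The Results Quoted

**(A)** Let $\mathcal K$ be a convex body of dimension at most $\nu$. A half-space bounded by a hyperplane through its centroid contains at most $1-e^{-1}<0.64$ of its volume (Grünbaum [8]). Suppose an affine function $\ell$ ranges over an interval of length $w$ on $\mathcal K$. Then the part where $\ell$ lies in a given interval of length $t$ has at most $\nu t/w$ of the volume. This follows by comparing $\mathcal K$ with the two cones over its largest level section.

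**(B)** Given a compact subanalytic set $\mathcal B$ and finitely many subanalytic subsets, there is a subanalytic homeomorphism from a finite simplicial complex onto $\mathcal B$ such that each subset is a union of images of open simplices (Hironaka [10], Hardt [9]).

**(C)** Let $F$ and $G$ be continuous subanalytic functions on a compact subanalytic set, with $F^{-1}(0)\subset G^{-1}(0)$. Then $|F|\ge c|G|^q$ for some $c,q>0$ (Łojasiewicz's inequality; see [1], Theorem 6.4). Applied to $\|u-u'\|$ and $\|\Phi(u)-\Phi(u')\|$, it shows that a subanalytic homeomorphism $\Phi$ of compact sets is Hölder continuous in both directions.

**(D)** Let $y$ be real analytic and $\mathcal B$ a cube. By Cauchy's estimates there is $A\ge1$ with the following property. For every $p\in\mathcal B$, every $d$, and every $\rho\le1/(2A)$, the Taylor polynomial of degree $d$ at $p$ differs from $y$ by at most $A(A\rho)^{d+1}$ on $D(p,\rho)$.

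## REFERENCES

[1] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," Publications Mathématiques de l'IHÉS 67 (1988) 5-42.

[2] X. Chen and X. Deng, "Matching algorithmic bounds for finding a Brouwer fixed point," Journal of the ACM 55, No. 3 (2008).

[3] X. Deng, Q. Qi and A. Saberi, "On the complexity of envy-free cake cutting," arXiv:0907.1334.

[4] C. B. Garcia and F. J. Gould, "An improved scalar generated homotopy path for solving $f(x)=0$," Report 7633, Graduate School of Business, University of Chicago, September 1976.

[5] C. B. Garcia and F. J. Gould, "Scalar labelings for homotopy paths," Mathematical Programming 17 (1979) 184-197.

[6] P. W. Goldberg and F. J. Marmolejo-Cossío, "Learning convex partitions and computing game-theoretic equilibria from best response queries," arXiv:1807.06170.

[7] A. Grebennikov, X. Isaeva, A. V. Malyutin, M. Mikhailov and O. R. Musin, "Logarithmic algorithms for fair division problems," arXiv:2112.13622.

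[8] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," Pacific Journal of Mathematics 10 (1960) 1257-1261.

[9] R. M. Hardt, "Triangulation of subanalytic sets and proper light subanalytic maps," Inventiones Mathematicae 38 (1977) 207-217.

[10] H. Hironaka, "Triangulations of algebraic sets," Proceedings of Symposia in Pure Mathematics 29 (1975) 165-185.

[11] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," Journal of Complexity 5 (1989) 379-416.

[12] A. Hollender, C. Lawrence and E. Segal-Halevi, "Computing approximate roots of monotone functions," arXiv:2310.07333.

[13] A. Yu. Levin, "On an algorithm for the minimization of convex functions," Soviet Mathematics Doklady 6 (1965) 286-290.

[14] A. Liu, R. Paes Leme and J. Schneider, "Optimal contextual pricing and extensions," arXiv:2003.01703.

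[15] D. J. Newman, "Location of the maximum on unimodal surfaces," Journal of the ACM 12 (1965) 395-398.

[16] R. D. Nowak, "The geometry of generalized binary search," IEEE Transactions on Information Theory 57 (2011) 7893-7906.

[17] R. Saigal, "On the convergence rate of algorithms for solving equations that are based on methods of complementary pivoting," Mathematics of Operations Research 2 (1977) 108-124.

[18] R. Saigal and M. J. Todd, "Efficient acceleration techniques for fixed point algorithms," SIAM Journal on Numerical Analysis 15 (1978) 997-1007.

[19] M. J. Todd, The Computation of Fixed Points and Applications (Springer, Berlin 1976).

[20] H. Zhang and V. Conitzer, "Learning the valuations of a $k$-demand agent," Proceedings of Machine Learning Research 119 (2020) 11066-11075.
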